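# The Cost of a Choice in Continuous-Space Microchoice Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The microchoice bound charges a learning algorithm $\ln b$ for each choice among $b$ alternatives. Gat (*Machine Learning*, 53, 2003, pp. 5–21) extended the approach to the perceptron algorithm, which corrects one random misclassified point at each step. This paper asks what the charge should be when the algorithm draws $b$ misclassified points and chooses which of them to correct. The answer is $I_b=\ln b-1+1/b$. After $k$ corrections on $n$ training points, the expected generalization error is at most $2k/n+\sqrt{kI_b/(2n)}$ for every selection rule, and the perceptron attains the leading term.

The greedy rule, which minimizes the training error at each step, is treated separately. With two candidates it already raises the worst-case expected generalization error of the perceptron from $O(k/n)$ to order $\sqrt{k/n}$. With $b\ge2$ candidates the order is $\sqrt{k\ln\min(b,n/k)/n}$, for $k$ up to order $n/\ln n$. A convexity argument shows that greedy algorithms never attain the classical microchoice constant when $k$ is fixed and $n$ grows. For binary choices their worst case is asymptotically $\sqrt{k/(2\pi n)}$.

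**Keywords:** microchoice, perceptron, greedy algorithms, overfitting

## 1. Introduction

Building on Freund (1998), Langford and Blum (1999) bound the generalization error of algorithms that reach their output through a sequence of small choices. If there are $k$ choices, each among $b$ alternatives, the leading term of the bound is
$$\sqrt{\frac{kC}{2n}},\tag{1}$$
with $C=\ln b$. I call $C$ the *cost* of a choice.

Gat (2003) carries the method over to algorithms whose alternatives are generated by the training points. His example is the perceptron, which corrects a uniformly random misclassified point. Using a random order of precedence, he replaces the cost $\ln n$ of naming that point by a cost that does not grow with $n$.

That perceptron, however, never compares its alternatives. It is natural to draw several misclassified points and correct the most promising one, and to ask what this freedom costs.

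Earlier work gives partial answers. With one candidate the perceptron is a stable compression scheme (Bousquet et al., 2020). Its generalization error is therefore $O(\sqrt{k/n})$ (Hanneke & Kontorovich, 2021), and in fact at most $k/n+O(1/\sqrt n)$ (Campi & Garatti, 2023; Garatti & Campi, 2026). With $b\ge2$ candidates stability is lost, because the selection may depend on every training point. A union bound over the $b^k$ sequences of selections then charges $\ln b$ per step, while general compression bounds charge about $\ln(n/k)$ (Graepel, Herbrich, & Shawe-Taylor, 2005). The latter order is attained by a specially built compression scheme (Hanneke & Kontorovich, 2019). Specially built attacks also show that $k$ queries to a sample can overfit it by order $\sqrt{k/n}$ (Blum & Hardt, 2015). These results do not determine the cost for the perceptron.

The table lists the worst-case costs obtained here, with the values for $b=2$ in parentheses. The constant $\mu_b$ is the expected maximum of $b$ independent standard normal variables, and $q_b<\ln b$ is defined in Section 5. The limiting regimes are specified in the theorems.

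| Alternatives | Any rule | Greedy rule |
|---|---|---|
| Fixed in advance | $\ln b$, classical (0.693) | at most $q_b$ (exactly $1/\pi=0.318$) |
| Drawn by the perceptron | exactly $I_b$ (0.193) | between $\mu_b^2/2$ and $\min(I_b,q_b)$ (0.159 to 0.193) |

The expression $I_b$ is familiar as a bound on the relative entropy of best-of-$b$ sampling (Beirami et al., 2024). Controlling selection bias by relative entropy is also a known method (Russo & Zou, 2016). What is added here is that $I_b$ remains valid when the candidates come from the training set itself, and that the perceptron can turn all of it into generalization error.

Sections 2 and 3 contain definitions and notation. Section 4 proves the bound for arbitrary rules, and Section 5 the bound for greedy rules. Section 6 states the results for the perceptron, whose lower bounds are proved in Section 7.

## 2. Definition of a $b$-choice algorithm

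Two kinds of microchoice algorithms (MCAs) are considered.

A *fixed-menu MCA* is a rooted tree of depth at most $k$, chosen before the data are seen. Each node carries a classifier and has at most $b$ ordered children. The algorithm walks from the root to a leaf and outputs the classifier found there.

A *$b$-choice MCA* has a working hypothesis that is a fixed function of the sequence of points corrected so far. It repeats the following step $k$ times, stopping earlier only if no training point is misclassified:

- Draw $b$ *candidates* independently and uniformly from the misclassified training points.
- Select one candidate and append it to the sequence of corrected points.

The output is the last working hypothesis. The selection rule may use the whole training set, all present and past draws, and additional randomization. It does not see future draws.

An MCA of either kind is *greedy* if it always selects the first alternative whose resulting classifier makes the fewest training errors.

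## 3. Notation and terminology

- The training set $\mathcal S=(Z_1,\dots,Z_n)$ is IID from a distribution $P$. All maps are assumed measurable.
- For a classifier $c$, $e_c(z)$ is the indicator that $c$ misclassifies $z$, and $R_P(c)=\int e_c\,dP$.
- The *generalization error* of the output $c$ is
$$\Delta=R_P(c)-\frac1n\sum_{i=1}^n e_c(Z_i).$$
- $\xi$ is a standard normal variable, with density $\phi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. The letter $g$ denotes a standard normal vector.
- $I_b=\ln b-1+1/b$, and $\mu_b=\mathbf E\max(\xi_1,\dots,\xi_b)$ for independent copies of $\xi$. It is classical that $\mu_2^2=1/\pi$ and that $\mu_b^2=2\ln b-\ln\ln b+O(1)$.

## 4. The microchoice bound for $b$-choice algorithms

The bound comes from comparing a $b$-choice MCA with the 1-choice MCA that uses the same updates. The first lemma says that the latter satisfies Hoeffding's inequality up to a shift. The rate it gives is known, as noted above, but the exact constant is needed here. The proof combines Gat's precedence orders with the subsampling idea behind stable compression bounds.

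**Lemma 1.** *For a 1-choice MCA and every $\lambda>0$,*
$$\mathbf E\,e^{\lambda n\Delta}\le \exp(2\lambda k+n\lambda^2/8).$$

**Proof:** Draw $k$ independent random orderings of $\{1,\dots,n\}$, and at step $j$ correct the first misclassified point in the $j$-th ordering. This realizes the algorithm. Condition on the orderings.

Let $c$ be the output and $\kappa$ the set of corrected indices. For $J\subset\{1,\dots,n\}$, let $c_J$ be the output when only the points indexed by $J$ are available. If $J\supset\kappa$, then $c_J=c$.

Put $\rho=\exp(-\lambda-\lambda^2/8)$ and, for any classifier $c'$,
$$f_{c'}(z)=\exp\big(\lambda(R_P(c')-e_{c'}(z))-\lambda^2/8\big).$$
Then $\rho\le f_{c'}\le e^{2\lambda}\rho$, and $\int f_{c'}\,dP\le1$ by Hoeffding's lemma. Expanding the product over $i\notin\kappa$ gives
$$
\begin{aligned}
e^{-2\lambda k}\prod_{i=1}^n f_c(Z_i)&\le\rho^{|\kappa|}\prod_{i\notin\kappa}f_c(Z_i)
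=\sum_{J\supset\kappa}\rho^{|J|}\prod_{i\notin J}\big(f_c(Z_i)-\rho\big)\\
&\le\sum_{J}\rho^{|J|}\prod_{i\notin J}\big(f_{c_J}(Z_i)-\rho\big).
\end{aligned}
$$
The classifier $c_J$ is independent of the points outside $J$. The last sum therefore has expectation at most $\sum_J\rho^{|J|}(1-\rho)^{n-|J|}=1$. Finally, $\prod_i f_c(Z_i)=\exp(\lambda n\Delta-n\lambda^2/8)$. □

The second lemma limits how far a selection can move the uniform distribution. Its starting inequality is the easy half of Border's (1991) condition for auctions.

**Lemma 2.** *Let $b$ elements be drawn independently and uniformly from a set of size $m$, and let $p$ be the distribution of an element selected from them in any way. For every continuous convex $\psi$ on $[0,\infty)$,*
$$\frac1m\sum_i\psi(mp(i))\le\int_0^1\psi(bu^{b-1})\,du .$$

**Proof:** The selected element can lie in a set $A$ only if some draw does, so $p(A)\le1-(1-|A|/m)^b$.

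Let $f$ be the nonincreasing step function on $[0,1]$ that takes the values $mp(i)$ on intervals of length $1/m$. Then
$$\int_0^x f\le 1-(1-x)^b=\int_0^x b(1-u)^{b-1}du$$
at all multiples of $1/m$, with equality at $x=1$. The left side is linear between these points and the right side is concave, so the inequality holds for all $x$. The Hardy–Littlewood–Pólya majorization inequality gives the claim. □

**Theorem 1.** *Every $b$-choice MCA satisfies*
$$\mathbf E\Delta\le\frac{2k}n+\sqrt{\frac{kI_b}{2n}} .$$
*Moreover, with $\beta=1-1/b$, with probability at least $1-\delta$,*
$$\Delta\le\frac{2k}n+\sqrt{\frac{kI_b+\beta\sqrt{2k\ln(2/\delta)}+\ln(2/\delta)}{2n}} .$$

**Proof:** Let $\mathbf P_b$ be the joint distribution of $\mathcal S$ and the corrected indices $i_1,i_2,\dots$. Let $\mathbf P_1$ be the corresponding distribution for the 1-choice MCA. In both cases $\Delta$ is the same function of these variables.

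Let $m_j$ be the number of misclassified points before step $j$, and let $p_j$ be the distribution of $i_j$ under $\mathbf P_b$ given $\mathcal S,i_1,\dots,i_{j-1}$. Then
$$\Lambda=\frac{d\mathbf P_b}{d\mathbf P_1}=\prod_j m_jp_j(i_j),$$
where the product is over the steps performed. The draws at each step are fresh, so Lemma 2 applies to every $p_j$.

Taking $\psi(x)=x\ln x$ gives $\mathbf E_b\ln\Lambda\le kI_b$. By the Donsker–Varadhan inequality and Lemma 1,
$$\lambda n\,\mathbf E_b\Delta\le\mathbf E_b\ln\Lambda+\ln\mathbf E_1e^{\lambda n\Delta}\le kI_b+2\lambda k+n\lambda^2/8 .$$
Optimizing over $\lambda$ proves the first claim.

Taking $\psi(x)=x^{1+s}$ with $s>0$, and conditioning successively, gives
$$\mathbf E_b\Lambda^s\le\Big(\frac{b^s}{1+s\beta}\Big)^k\le\exp\big(ksI_b+ks^2\beta^2/2\big).$$
Hence $\mathbf P_b(\ln\Lambda>x)\le\delta/2$ for $x=kI_b+\beta\sqrt{2k\ln(2/\delta)}$. Lemma 1 also gives
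$$\mathbf P_b(\Delta>2k/n+\epsilon,\ \ln\Lambda\le x)\le e^x\,\mathbf P_1(\Delta>2k/n+\epsilon)\le e^{x-2n\epsilon^2}.$$
Choose $\epsilon$ to make the last expression equal to $\delta/2$. □

A data-dependent number of steps is handled as in Gat (2003), by replacing $\delta$ with $t_k\delta$, where $\sum_k t_k\le1$.

## 5. Greedy MCAs

A greedy algorithm learns about the training set only through linear inequalities on the empirical distribution. The empirical distributions consistent with its past selections therefore form a convex set. This limits what the next selection can reveal.

For $b\ge2$ define
$$q_b=\sup\ \mathbf E\max_{i\le b}\big(v_i\cdot g-|v_i|^2/2\big),$$
where the supremum is over all dimensions and all vectors $v_1,\dots,v_b$. Thus $2q_b$ is the largest amount of variance of $g$ that a quantizer with $b$ points can explain.

I use two published results.

- (Hargé, 2004.) Let $K$ be a convex set of positive Gaussian measure, let $a=\mathbf E[g\mid g\in K]$, and let $F$ be convex. Then $\mathbf E[F(g-a)\mid g\in K]\le\mathbf EF(g)$.
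- (Bentkus, 2003.) Let $X_1,\dots,X_n$ be IID in $\mathbb R^D$, with mean zero and identity covariance. The probabilities that $\sum_iX_i/\sqrt n$ and $g$ lie in a given convex set differ by at most $C_D\mathbf E|X_1|^3/\sqrt n$, where $C_D$ depends only on $D$.

**Lemma 3.** *Let $\Pi_0=\{\mathbb R^D\},\Pi_1,\dots,\Pi_k$ be partitions into convex sets, where each cell of $\Pi_{j-1}$ is a union of at most $b$ cells of $\Pi_j$. Then*
$$\mathbf E\big|\mathbf E[g\mid\Pi_k]\big|^2\le2kq_b.$$

**Proof:** Take a cell $K$ of $\Pi_{j-1}$ of positive measure, with conditional mean $a$. Let its subcells $K_i$ of positive measure have conditional probabilities $p_i$ and conditional means $a+v_i$. The function $F(x)=\max_i(v_i\cdot x-|v_i|^2/2)$ is convex, and
$$
\tfrac12\sum_ip_i|v_i|^2=\sum_ip_i\,\mathbf E\big[v_i\cdot(g-a)-\tfrac12|v_i|^2\,\big|\,K_i\big]\le\mathbf E[F(g-a)\mid K]\le\mathbf EF(g)\le q_b .
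$$
So each increment of the martingale $\mathbf E[g\mid\Pi_j]$ has mean squared norm at most $2q_b$. The increments are orthogonal. □

The next theorem is in the regime of Gat's asymptotic result, where the number of steps is fixed and $n$ grows.

**Theorem 2.** *Fix $k$ and $b\ge2$. There is a sequence $\epsilon_n\to0$, depending only on $k$ and $b$, such that every greedy MCA of either kind satisfies, for every $P$,*
$$\mathbf E\Delta\le\sqrt{\frac{kq_b}{2n}}+\frac{\epsilon_n}{\sqrt n}.$$

**Proof:** All implied constants depend only on $k$ and $b$.

*Fixed menus.* I prove slightly more, by allowing an arbitrary constant offset to be added to the error count of each node before the comparisons.

The error sets of the classifiers in the tree divide the example space into $O(1)$ atoms. Call an atom *light* if its probability is below $n^{-3/4}$. Condition on the indices and values of the training points in light atoms. Their errors can be absorbed into the offsets. The other $n'$ points are IID from $P'$, which is $P$ conditioned on the remaining atoms.

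Write $\sum'$ for the sum over these $n'$ points. The light atoms have total probability $O(n^{-3/4})$, so
$$\mathbf E\Delta\le\frac1n\mathbf E\sum\nolimits'\big(R_{P'}(c)-e_c(Z_i)\big)+O(n^{-3/4}).\tag{2}$$
By Markov's inequality, $n'\ge n/2$ except with probability $O(n^{-3/4})$. I assume this from now on.

Let the coordinates of $\chi(z)\in\mathbb R^D$ be an orthonormal basis of the mean-zero functions in $L^2(P')$ that are constant on atoms. Then $D=O(1)$. Also, $|\chi(z)|^2$ is at most the reciprocal of the $P'$-probability of the atom of $z$, so $\mathbf E|\chi|^3\le Dn^{3/8}$. By Bentkus's theorem, the distributions of $X=\sum'\chi(Z_i)/\sqrt{n'}$ and $g$ differ by at most $\eta=O(n^{-1/8})$ on convex sets.

For each node $v$ we have $R_{P'}(c_v)-e_{c_v}=f_v\cdot\chi$ for a vector $f_v$. Since $|f_v|^2$ is the variance of an indicator, $|f_v|\le1/2$. Every error count is thus an affine function of $X$, and the greedy comparisons define partitions of $\mathbb R^D$ as in Lemma 3.

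Let $K_v$ be the cell of the leaf $v$. Then
$$\mathbf E[f_v\cdot X;\,X\in K_v]=\int_0^\infty\!\big(\mathbf P(X\in K_v,\,f_v\cdot X>t)-\mathbf P(X\in K_v,\,f_v\cdot X<-t)\big)\,dt .$$
Both events are convex. Using Chebyshev's inequality as well, replacing $X$ by $g$ changes each probability by at most $\min(\eta,1/(4t^2))$. It therefore changes the integral by at most $2\sqrt\eta$. By Lemma 3,
$$\sum_v\mathbf E[f_v\cdot g;\,g\in K_v]\le\tfrac12\,\mathbf E\big|\mathbf E[g\mid\Pi_k]\big|\le\sqrt{kq_b/2}.$$
The sum in (2) equals $\sqrt{n'}\,f_v\cdot X$ at the leaf reached. Its conditional expectation is therefore at most $\sqrt n\,(\sqrt{kq_b/2}+2b^k\sqrt\eta)$, as required.

*Drawn candidates.* Give each training point independent uniform marks indexed by $(j,s)$, for $j\le k$ and $s\le b$. Let the $s$-th candidate at step $j$ be the misclassified point whose $(j,s)$ mark is least. Following all possible selections produces a tree. Let $\kappa$ be the set of indices that occur in it as candidates, so that $|\kappa|\le b^{k+1}$.

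Say that a marked point *disturbs* a tree if it is misclassified at some node of depth less than $k$, and that node either has no candidates or has a candidate that the point's marks would displace. By induction on depth, $\kappa=J$ exactly when the tree built from $J$ uses all of $J$ and no other training point disturbs it.

Condition on $\kappa$ and its marked points, and let $V$ be the set of marked points that disturb their tree. The other training points are then IID, conditioned to lie outside $V$. The algorithm has become a greedy fixed-menu MCA on these points, with offsets contributed by $\kappa$. The first part applies to it. Passing back to the original sample and distribution changes the generalization error by $O(\mathbf P(V)+1/n)$.

A fresh point in $V$ is a candidate in the tree of the enlarged sample, as is seen at a disturbed node of least depth. Exchangeability therefore gives $\mathbf E\,\mathbf P(V)\le b^{k+1}/(n+1)$. This completes the proof. □

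**Lemma 4.** *We have $q_2=1/\pi$. For every $b\ge2$, $q_b<\ln b$ and $q_b\le\mu_b^2/2+1$.*

**Proof:** For $b=2$ write $v_{1,2}=a\pm ru$ with $|u|=1$ and $r\ge0$, and put $t=a\cdot u$. The expectation in the definition of $q_2$ is
$$r\,\mathbf E|\xi-t|-\frac{r^2+|a|^2}2\le\frac{(\mathbf E|\xi-t|)^2-t^2}2=2\,\mathbf E(\xi-t)_+\,\mathbf E(\xi+t)_+ .$$
The function $t\mapsto\mathbf E(\xi-t)_+$ is log-concave, being a convolution of log-concave functions. The product is therefore largest at $t=0$, where the right side equals $1/\pi$. Equality holds for $a=0$ and $r=\mathbf E|\xi|$.

For general $b$, let $p_i$ be the probability that $i$ is the first maximizing index. Let $h(p)$ be the mean of $\xi$ given that it lies in its upper tail of probability $p$. The expectation is at most
$$\sum_ip_i\big(|v_i|h(p_i)-|v_i|^2/2\big)\le\sum_ip_ih(p_i)^2/2 .$$
For $0<p<1$, Jensen's inequality gives $e^{h(p)^2}<\mathbf Ee^{h(p)\xi}/p$, that is, $h(p)^2/2<\ln(1/p)$. The last sum is thus a continuous function on the probability simplex that is everywhere below $\ln b$. By compactness, $q_b<\ln b$.

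Finally, $v\cdot g-|v|^2/2\le(u\cdot g)_+^2/2$, where $u$ is a unit vector in the direction of $v$. Since $s\bar\Phi(s)\le\phi(s)$,
$$q_b\le\frac{\mu_b^2}2+b\int_{\mu_b}^\infty s\bar\Phi(s)\,ds\le\frac{\mu_b^2}2+b\,\bar\Phi(\mu_b).$$
By concavity, $\ln\Phi(\mu_b)\ge\mathbf E\ln\Phi(\max_i\xi_i)=-1/b$. Hence $\bar\Phi(\mu_b)\le1/b$. □

**Corollary 1.** *For each fixed $k$, the largest value of $\mathbf E\Delta$ over greedy fixed-menu MCAs with $b=2$ is $(1+o(1))\sqrt{k/(2\pi n)}$.*

**Proof:** The upper bound follows from Theorem 2 and Lemma 4. For the lower bound, let the feature be uniform on $\{1,\dots,k\}$ and let the label be an independent fair sign. At step $j$, choose the prediction at the feature value $j$. Then $\Delta=\sum_j|T_j|/(2n)$, where $T_j$ is the sum of the training labels at $j$. By the central limit theorem, $\mathbf E|T_j|\sim\sqrt{2n/(\pi k)}$. □

Thus no adaptive sequence of $k$ comparisons of training errors overfits more, asymptotically, than majority voting in $k$ fixed cells. The constant $2q_2=2/\pi$ also governs mean estimation from one-bit measurements (Kipnis & Duchi, 2022). There each bit comes from a new observation, whereas here all comparisons use the same sample.

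## 6. Application: The perceptron algorithm

### 6.1. Definition of the $b$-choice perceptron

The classifiers are $c_a(x)=\operatorname{sign}(a\cdot x)$ on $\mathbb R^d$, with $\operatorname{sign}(0)=+1$. The algorithm starts at $a=0$, and correcting $(x,y)$ replaces $a$ by $a+yx$. The case $b=1$ is the algorithm analyzed by Gat. By $b=\infty$ I mean that all misclassified points are candidates.

Let $W(n,k,b)$ be the supremum of $\mathbf E\Delta$ over all dimensions, distributions and selection rules. Let $W^{\rm gr}(n,k,b)$ be the same supremum for the greedy rule. The dimension is unrestricted because microchoice bounds do not depend on it. The distributions constructed below are of very high dimension.

### 6.2. The size of the generalization error

Theorem 1 gives $W(n,k,1)\le2k/n$. For $b\ge2$ its leading term is exact.

**Theorem 3.** *Fix $b\ge2$. If $k\to\infty$ and $(k\ln n)/n\to0$, then*
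$$W(n,k,b)=(1+o(1))\sqrt{\frac{k(\ln b-1+1/b)}{2n}} .$$

The rule used in the proof of Theorem 3 is designed to overfit. The ordinary greedy rule comes close to it.

**Theorem 4.**

*(a) There are universal constants $c_0,C_0>0$ such that, for $n\ge2$, $n\ge C_0k\ln n$ and $2\le b\le\infty$,*
$$c_0\sqrt{\frac{k\ln\min(b,n/k)}n}\le W^{\rm gr}(n,k,b)\le W(n,k,b)\le C_0\sqrt{\frac{k\ln\min(b,n/k)}n}.$$

*(b) If $b\ge2$ is fixed and finite, $n\to\infty$ and $(k\ln n)/n\to0$, then*
$$W^{\rm gr}(n,k,b)\ge(1-o(1))\,\frac{\mu_b}2\sqrt{\frac kn}.$$

Taking $b=\infty$ shows that the logarithm removed by Gat returns in full when the perceptron corrects the best misclassified point.

For fixed $k$ and $n\to\infty$, Theorems 1, 2 and 4 place the cost (1) of the greedy perceptron between $\mu_b^2/2$ and $\min(I_b,q_b)$. By Lemma 4 this cost is $\ln b-\frac12\ln\ln b+O(1)$. For $b=2$, the two bounds on $W^{\rm gr}$ are approximately $0.282\sqrt{k/n}$ and $0.311\sqrt{k/n}$.

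### 6.3. Formulation in terms of types

Both lower bounds are most easily described through inner products. Take a finite set of *types*, a distribution on it, a label for each type, and any symmetric matrix $G$ indexed by the types.

The *type process* draws $n$ training points with IID types. After points of types $z_1,\dots,z_j$ have been corrected, the *margin* of type $z$ is $\sum_iG(z_i,z)$. A type is misclassified if its margin is negative, or if its margin is zero and its label is $-1$. A training point is misclassified if its type is misclassified and the point has not itself been corrected. The risk is the probability of the misclassified types.

**Lemma 5.** *The value of $\mathbf E\Delta$ in a type process is at most $W(n,k,b)$. For the greedy rule it is at most $W^{\rm gr}(n,k,b)$.*

**Proof:** Split each type into $N$ equally likely copies and extend $G$ to the copies. Add to the diagonal a constant that exceeds $k\max|G|$ and makes the matrix positive definite. The result is the Gram matrix of some vectors $u$. Give a copy with label $y$ and vector $u$ the feature vector $x=yu$.

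A correction then adds $u$ to $a$, and $y(a\cdot x)=a\cdot u$. Uncorrected copies have the prescribed margins, and corrected copies have positive margins. With probability at least $1-n^2/N$ the training points are distinct copies. The perceptron then follows the type process exactly, and the two risks differ by at most $k/N$. Let $N\to\infty$. □

## 7. Proofs of the results for the perceptron

### 7.1. Proof of Theorem 3

The selection rule will use its choices to transmit the identity of a classifier that fits the training set unusually well. This is coding for a channel whose state is known to the sender (Shannon, 1958). The case needed here has a short direct proof.

**Lemma 6.** *Suppose that in each of $\ell$ rounds a sender is offered $b$ independent uniform letters from $\{1,\dots,A\}$ and selects one. A receiver sees only the selected letters. Let $0<\epsilon<I_b$. For every sufficiently large $\ell$ there are an $A$ and a code with $M=\lceil e^{\ell(I_b-\epsilon)}\rceil$ messages, each of which is decoded correctly with probability at least $1-\epsilon$.*

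**Proof:** Choose $x\in(1/b,1)$ with $x-1-\ln x>I_b-\epsilon/2$. Start with $2M$ messages, and draw independent standard exponential variables $U(m,t,w)$ for each message $m$, round $t$ and letter $w$.

To send $m$, select in round $t$ the offered letter that minimizes $U(m,t,\cdot)$. Given the selected letters $w_1,\dots,w_\ell$, the receiver looks for a unique $m'$ with $\sum_tU(m',t,w_t)\le\ell x$.

Except with probability at most $\ell b^2/A$, the letters offered within each round are distinct. The sum for the true message is then a sum of $\ell$ independent exponentials of mean $1/b$, so it is at most $\ell x$ with probability tending to one. For any other message it is a sum of $\ell$ independent standard exponentials. By Chernoff's bound, this is at most $\ell x$ with probability at most $e^{-\ell(x-1-\ln x)}=o(1/M)$.

Taking $\ell$ and then $A$ large, some realization of $U$ has average error at most $\epsilon/2$. Keep its $M$ best messages. □

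The upper bound in Theorem 3 follows from Theorem 1, since $k/n=o(\sqrt{k/n})$. For the lower bound fix a small $\epsilon>0$ and a code from Lemma 6, with decoder $\operatorname{dec}$ taking values in $\{1,\dots,M\}$. Take $\ell$ so large that $\mu_M\ge(1-\epsilon)\sqrt{2\ln M}$. Put $r=\lfloor(k-2)/\ell\rfloor$.

*The types.* The *control types* are arranged in $k$ levels, beginning with a single *start* type.

There follow $r$ epochs of $\ell$ levels each. Level $t$ of epoch $j$ contains one type for each word of length $t$. For $t<\ell$, the *successors* of such a type are the extensions of its word by one letter.

The remaining levels contain one type each, and the last of these is the *end* type. For all control types other than the words of length less than $\ell$, every type of the next level is a successor.

The *noise types* are the pairs $(j,\sigma)$ with $1\le j\le r$ and $\sigma\in\{-1,1\}^M$. The control types share probability $\epsilon$ equally, and the noise types share $1-\epsilon$ equally. The start type has label $-1$, and all other types have label $+1$.

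*The matrix.* The nonzero entries of $G$ are:

- $3$ between control types of the same level, including the diagonal;
- $-1$ between a control type and each of its successors;
- $2$ between the start type and each noise type;
- $-2$ between the end type and each noise type;
- $\sigma_{\operatorname{dec}(w)}$ between the noise type $(j,\sigma)$ and the word $w$ of length $\ell$ in epoch $j$.

*The run.* There are at most $kA^\ell$ control types, so the expected count of each is much larger than $\ln n$. By Chernoff's bound, except with probability $O(n^{-2})$, all these counts are within a factor $1+o(1)$ of their common mean. Suppose this holds.

Initially only the start type is misclassified. Once a control point is corrected, every type of its level has margin at least $3-1-1$ from then on. Its successors have margin $-1$, and all other later control types have margin zero. The noise types have margin at least $1$ until the end type is corrected.

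The run therefore passes through the $k$ levels in order, spelling a word $w_j$ in epoch $j$. At the end all control types are classified correctly, and $(j,\sigma)$ has margin $\sigma_{\operatorname{dec}(w_j)}$.

Let $T_{j,m}$ be the sum of $\sigma_m$ over the training points with types $(j,\sigma)$, and let $N'$ be the total number of noise points. Then
$$\Delta=\frac1{2n}\sum_{j=1}^rT_{j,\operatorname{dec}(w_j)}+\frac12\Big(1-\epsilon-\frac{N'}n\Big).$$
The last term has unconditional mean zero.

*The rule.* In epoch $j$, send a message $m$ that maximizes $T_{j,m}$. Given the training set, each offered letter is within $o(1)$ of uniform in total variation. For large $n$, decoding therefore fails with conditional probability at most $2\epsilon$. A failure loses at most $\max_mT_{j,m}-\min_mT_{j,m}$, whose mean is $2\,\mathbf E\max_mT_{j,m}$ by symmetry. Hence
$$\mathbf E\Delta\ge(1-4\epsilon)\,\frac r{2n}\,\mathbf E\max_mT_{1,m}-O(n^{-2}).$$

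The vector $(T_{1,m})_m$ is a sum of $n$ bounded IID centered vectors with covariance $(1-\epsilon)/r$ times the identity, and $n/r\to\infty$. By the central limit theorem and uniform integrability,
$$\mathbf E\max_mT_{1,m}\sim\mu_M\sqrt{(1-\epsilon)n/r}.$$
Since $r\sim k/\ell$ and $\ln M\ge\ell(I_b-\epsilon)$,
$$\mathbf E\Delta\ge(1-o(1))(1-4\epsilon)(1-\epsilon)^{3/2}\sqrt{\frac{k(I_b-\epsilon)}{2n}} .$$
Apply Lemma 5 and let $\epsilon\to0$. □

### 7.2. Proof of Theorem 4

*The upper bound.* For $b\le n/k$ use Theorem 1. Otherwise use the standard compression argument. The output is determined by a multiset of at most $k$ indices, and there are $\binom{n+k}k$ such multisets. For each fixed one, Hoeffding's lemma gives $\mathbf Ee^{\lambda n\Delta}\le\exp(\lambda k+n\lambda^2/8)$. Summing and optimizing over $\lambda$ yields
$$\mathbf E\Delta\le\frac kn+\sqrt{\frac{k\ln(e(n+k)/k)}{2n}} .$$

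*The types.* For the lower bounds, each greedy step is given a fresh block of the data to fit. Put
$$\nu=n/k,\qquad\nu_0=10\sqrt{\nu\ln n},\qquad\nu_1=(n-\nu_0)/k .$$
For $C_0\ge400$ we have $200\ln n\le\nu_0\le\nu/2\le\nu_1$.

A type is a triple $(j,\alpha,\pi)$ with independent coordinates:

- The *block* $j\in\{0,\dots,k\}$ equals $0$ with probability $\nu_0/n$, and takes each other value with probability $\nu_1/n$.
- The *address* $\alpha$ is uniform on $\{1,\dots,n^6\}$.
- The *pattern* $\pi$ is a uniformly random function from addresses to $\{-1,1\}$.

Block 0 has label $-1$, and the other blocks have label $+1$.

*The matrix.* Let $B$ be the symmetric matrix on blocks with $B(0,0)=1$ and, if $k\ge3$,
$$B(0,k-1)=k-2,\qquad B(i,i)=1,\quad B(i,k-1)=-1\quad(1\le i\le k-2).$$
Its other entries are zero. For $i\le j$ set
$$G\big((i,\alpha,\pi),(j,\alpha',\pi')\big)=B(i,j)+\mathbf 1\{j=i+1\}\,2^{-j}\pi(\alpha'),$$
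and extend by symmetry.

*The run.* I claim that the $t$-th corrected point lies in block $t-1$. Write $\pi_t$ for its pattern. Initially only block 0 is misclassified.

Suppose the claim holds for the first $t<k$ corrections. The contribution of $B$ to the margin is then $1$ in the blocks before $t$, zero in block $t$, and nonnegative in later blocks. The pattern terms total less than $1$ in absolute value, and they vanish in later blocks. So the misclassified types are exactly those of block $t$ with $\pi_t(\alpha)=-1$. This proves the claim.

After the $k$-th correction, the contribution of $B$ is at least $1$ in block 0 and is zero in all other blocks. In block $j\ge1$, the term $2^{-j}\pi_j(\alpha)$ dominates the only other possible term, which has size $2^{-j-1}$. The output therefore errs exactly on the types with $j\ge1$ and $\pi_j(\alpha)=-1$.

At every step $t$, including the last, the training errors produced by different candidates differ only through the number of minus signs that their patterns put on block $t$. The greedy rule minimizes this number. Call the minimum $H_t$, and let $N_t$ be the number of training points in block $t$.

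*The good events.* Put $\theta=3\sqrt{(\ln n)/\nu_0}<1/2$. Let $F_t$ be the event that:

- the training addresses are distinct;
- every block contains at least $1-\theta$ times its expected number of points;
- the first $t-1$ corrections are made, and $H_1,\dots,H_{t-1}\ge\nu_0/8$.

The first two conditions fail with probability $O(n^{-2})$, by a union bound and Chernoff's bound. Given them, a fixed training pattern is negative on less than a quarter of the next block with probability at most $e^{-\nu_0/16}\le n^{-12}$, by Hoeffding's inequality. Hence $\mathbf P(F_k)=1-O(n^{-2})$.

The largest deviation from $1/2$ of the proportion of minus signs over all addresses, among the $n$ training patterns, has mean $O(n^{-2})$. Up to this deviation, the risk of the output on $F_k$ is $(1-\nu_0/n)/2=\mathbf E\sum_{t\ge1}N_t/(2n)$. Its training error is at most $\sum_tH_t/n$. Therefore
$$\mathbf E\Delta\ge\frac1n\sum_{t=1}^k\mathbf E\big[N_t/2-H_t;\,F_t\big]-O(n^{-2}).\tag{3}$$

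*The gain of one step.* Condition on all blocks and addresses, on the run before step $t$, and on the indices drawn at step $t$. Suppose $F_t$ holds. None of this depends on the patterns in block $t-1$. If there are $D$ distinct candidates, then $N_t-2H_t$ is the maximum of $D$ independent sums of $N_t$ fair signs. Its expectation is nonnegative and nondecreasing in $D$. The candidates are drawn from at least $\nu_0/8$ points.

For (b), we have $\theta\to0$, $\nu_1\sim\nu\to\infty$, and $D=b$ with probability $1-o(1)$. By the central limit theorem, each summand in (3) is at least $(1-o(1))\mu_b\sqrt\nu/2$, uniformly in $t$. Lemma 5 now gives (b).

For (a), put $b'=\min(b,\lfloor\sqrt{\nu_0/8}\rfloor)$, so that $2\le b'\le N_t$. The first $b'$ draws are distinct with probability at least $1/2$, and for $b=\infty$ we always have $D\ge b'$.

For $2\le b'\le N$, the expected maximum of $b'$ independent sums of $N$ fair signs is at least a universal constant times $\sqrt{N\ln b'}$. This standard fact follows from Orabona and Pál (2015) for large $b'$, and from Khintchine's inequality for bounded $b'$.

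Here $N_t\ge\nu/4$ and $\sqrt{\nu_0/8}\ge\nu^{1/4}$. Each summand in (3) is therefore at least a universal constant times $\sqrt{\nu\ln\min(b,\nu)}$. For $C_0$ large, the remainder in (3) is less than half of the resulting main term. Lemma 5 gives (a). □

## 8. Conclusion

A choice among $b$ randomly drawn misclassified points costs $\ln b-1+1/b$. This cost is zero for the ordinary perceptron, is below the classical $\ln b$ for every $b\ge2$, and cannot be reduced. Greedy selection is limited further by convexity, but two candidates are enough for it to overfit at the rate $\sqrt{k/n}$.

Some gaps remain. The cost for the greedy perceptron is only confined to the interval given in Section 6.2. Theorem 2 is proved for a fixed number of steps, and the lower bounds require $k$ to be at most of order $n/\ln n$.
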